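# A Subcubic Number of Evaluations for Integer-Valued M-convex Submodular Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moriguchi and Murota solved the M-convex submodular flow problem on $n$ vertices with $O(n^4\log C)$ evaluations of the cost function $f$, provided that $f$ is scalable. Here $C$ bounds the capacities and the domain of $f$. We give a randomized algorithm for every M-convex $f$ with bounded domain. Starting from a feasible flow, it finds a flow with cost within $\varepsilon$ of the optimum using
$$n^{2.95}\,(\log nmC)^{O(1)}\log(2+K/\varepsilon)$$
evaluations in expectation, where $m$ is the number of arcs and $K$ is a given bound on the variation of the costs. For integer-valued costs, $\varepsilon=1/2$ gives an optimal flow. The gain is in the number of evaluations; the remaining arithmetic is polynomial, but of high degree.

**Key words.** discrete convex function; submodular flow; oracle complexity; scaling; randomized algorithm

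## 1 Introduction

The M-convex submodular flow problem of Murota [16] asks for an integer flow that minimizes a linear arc cost plus an M-convex function $f$ of the flow boundary. Minimum cost flow, submodular flow and valuated matroid intersection are special cases. Since $f$ is given by an oracle, the number of its evaluations is a basic measure of complexity.

Iwata and Shigeno [8] gave a polynomial algorithm by conjugate scaling. Moriguchi and Murota [15] obtained $O(n^4\log C)$ evaluations when $f$ is *scalable*, meaning that $f(\alpha x)$ is M-convex for all positive integers $\alpha$. Iwata, Moriguchi and Murota [7] extended capacity scaling to general $f$, at the price of a higher power of $n$.

One can also search for an optimal potential by cutting planes [11]. This takes about $n$ minimizations of an M-convex function, each costing about $n^3$ evaluations by Shioura's algorithm [22]. The faster bound for submodular flow in [11] uses a different oracle. For the special case of Walrasian equilibria with gross substitutes, Paes Leme and Wong [20] reached a cubic dependence on the number of goods. The exponent three is a natural barrier, since it is the cost of $n$ augmentations or cuts that each inspect all $n^2$ exchanges. We know of no earlier bound below it for general capacities.

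This paper lowers the exponent to $2.95$ and does not assume scalability (Theorem 4.6 and Corollary 4.7). The bound also holds for minimizing the sum of two M-convex functions. The comparison with [15] needs three qualifications. Our algorithm is randomized, though its answer is always correct. It is exact for integer-valued costs and $\varepsilon$-optimal for real costs, with a factor logarithmic in the cost range. Its auxiliary convex programs make the total running time an improvement only when evaluations are expensive.

The algorithm rests on two observations. First, a potential that is far from optimal can be cut off by examining a small random set of coordinates. This yields cheaply a polytope containing the desired potential. Second, the coordinates that this polytope leaves uncertain carry little flow. They can therefore be regularized heavily, and the regularized dual can be minimized in $o(n)$ steps.

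Several tools are borrowed. The polytope is built by the method of inscribed ellipsoids [23]. The dual is minimized by the accelerated level method with Steiner points of Martínez-Rubio, Bullins, Guzmán and Molina [13] and Loginov et al. [12], which builds on [4, 14]. We also use double scaling [1], random coordinate descent [19], and the auction technique [2, 5, 21]. Section 2 collects preliminaries, Section 3 gives two augmentation routines, and Section 4 presents the main algorithm.

## 2 M-convex Submodular Flow

### 2.1 M-convex Function

Let $|V|=n\ge2$, and let $\chi_v$ be the unit vector of $v\in V$. A function $f:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain $\operatorname{dom}f$ is *M-convex* if it has the following property.

**(M-EXC)** If $x,y\in\operatorname{dom}f$ and $x(u)>y(u)$, then some $v$ with $x(v)<y(v)$ satisfies
$$f(x)+f(y)\ge f(x-\chi_u+\chi_v)+f(y+\chi_u-\chi_v).$$

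All domains in this paper are bounded. We write $f[-p]=f-\langle p,\cdot\rangle$, and $\bar f$ for the convex closure. The *error* of a point is its function value minus the minimum. We use four facts from [17, Chapters 6 and 8] and one from [18, Theorem 2.3].

- **(M1)** The sum $x(V)$ is constant on $\operatorname{dom}f$. M-convexity survives translation, the substitution $x\mapsto-x$, restriction to an integer box, and addition of a separable convex function.
- **(M2)** A point $x\in\operatorname{dom}f$ is a minimizer if no $x-\chi_u+\chi_v$ is better. If $v$ minimizes $f(x-\chi_u+\chi_v)$ for given $x\in\operatorname{dom}f$ and $u$, then some minimizer $x^*$ has $x^*(v)\ge(x-\chi_u+\chi_v)(v)$.
- **(M3)** Every $y\in\operatorname{dom}\bar f$ is the mean of a random integer point $X$ with $\|X-y\|_\infty<1$ and $\mathbb Ef(X)=\bar f(y)$. Hence convex closure commutes with restriction to an integer box, and with adding $\alpha\|\cdot-x\|_1$ for integral $x$ and $\alpha\ge0$.
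- **(M4)** The conjugate $p\mapsto\max_x\{\langle p,x\rangle-f(x)\}$ is submodular on $\mathbf R^V$. The function $t\mapsto\min\{f(x)\mid x\ge t\}$ is supermodular on $\mathbf Z^V$, being an infimal convolution of M$^\natural$-convex functions.
- **(M5)** If $\operatorname{dom}f$ consists of 0-1 vectors, viewed as sets, then for $X,Y\in\operatorname{dom}f$ and $I\subseteq X\setminus Y$ there is $I'\subseteq Y\setminus X$ with $f(X)+f(Y)\ge f(X-I+I')+f(Y+I-I')$.

The *exchange lengths* at $x$ are $l(u,v)=f(x-\chi_u+\chi_v)-f(x)$. Applying (M-EXC) to $x-\chi_u+\chi_v$ and $x-\chi_v+\chi_{v'}$ at $v$ gives
$$l(u,v')\le l(u,v)+l(v,v').\tag{2.1}$$

**Lemma 2.1.** *Let $f$ be M-convex with $\operatorname{dom}f\subseteq[-C,C]^V$, where $C\ge1$.*

*(a) From a point of error at most $\Delta$, a point of error at most $\delta$ can be found with probability $1-\vartheta$ by $O(n^2\log(2C)\log(2+\Delta/(\delta\vartheta)))$ evaluations.*

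*(b) Suppose $f$ is an M-convex function plus $\frac12\sum_vw_vx(v)^2$ with $w>0$. From a point of error less than $\min_vw_v$, a minimizer can be found by $O(n^2)$ evaluations.*

*Proof.* (a) Let $x,y\in\operatorname{dom}f$. Restrict $f$ to the box they span, and split each coordinate $v$ into $|x(v)-y(v)|$ binary copies. The resulting function satisfies (M-EXC): exchange two copies of the same coordinate if possible, and otherwise use (M-EXC) for $f$.

Apply (M5) to all copies of one $u$ with $x(u)>y(u)$. This gives a vector $s$, whose only negative entry is $s(u)=y(u)-x(u)$, such that $y-s$ lies in the box and
$$f(y)-f(x)\ge[f(x+s)-f(x)]+[f(y-s)-f(x)].$$
Repeat with $y-s$ in place of $y$. Then split each $s$ in the same way, one positive coordinate at a time. We obtain integers $t_{uv}\ge0$ with
$$f(y)-f(x)\ge\sum_{u\ne v}\bigl[f(x+t_{uv}(\chi_v-\chi_u))-f(x)\bigr].$$
Take $y$ to be a minimizer. Then exact minimization along a uniformly random direction $\chi_v-\chi_u$ multiplies the expected error by at most $1-n^{-2}$. Each such step is a binary search, since $f$ is convex on the line. Markov's inequality completes the proof.

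(b) Suppose $x$ and a minimizer differ by at least 2 in a coordinate $u$. Exchange them at $u$ by (M-EXC) for the first summand. The sum of their values drops by at least $w_u$, so $x$ has error at least $w_u$. Hence all minimizers lie above $b=x-\mathbf 1$.

Work with the restriction to $\{x\ge b\}$. Choose $u$ with $x(u)>b(u)$, move to the best point $x-\chi_u+\chi_v$, and raise $b(v)$ to the new $x(v)$. By (M2), a minimizer remains above $b$. Each step lowers $\|x-b\|_1$, so at most $n$ steps of $n$ evaluations suffice. □

**Lemma 2.2.** *Let $x$ minimize $f+\sum_v\psi_v(x(v))$, where $f$ is M-convex and each $\psi_v$ is finite and convex. With $O(n^2)$ evaluations one can find $b$ such that $x$ minimizes $f+\langle b,\cdot\rangle$ and*
$$\psi_v(x(v))-\psi_v(x(v)-1)\le b_v\le\psi_v(x(v)+1)-\psi_v(x(v)).$$

*Proof.* Call the two bounds $b_v^-$ and $b_v^+$, and put $b_v=\max_u\{b_u^--l(u,v)\}$. The choice $u=v$ gives $b_v\ge b_v^-$, and minimality of $x$ gives $b_v\le b_v^+$. By (2.1), $l(v,v')+b_{v'}-b_v\ge0$, so (M2) applies. □

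### 2.2 Conjugates and Laplacians

A *Laplacian* is a symmetric matrix with nonpositive off-diagonal entries and zero row sums. The conjugate $g$ of an M-convex function is submodular and has constant slope along $\mathbf 1$. Its convolution with a nondegenerate Gaussian therefore has Laplacian Hessians.

For $w>0$ write $\|z\|_w^2=\sum_vw_vz_v^2$, and let $wz$ be the componentwise product. Put
$$G(\pi)=\max_z\{\langle\pi,z\rangle-\bar f(z)-\tfrac12\|z\|_w^2\}=\min_q\{g(q)+\tfrac12\|\pi-q\|_{1/w}^2\}.$$
The last expression is a partial minimum of a submodular function, so $G$ is submodular too. The maximizer is $\nabla G(\pi)$, and strong convexity gives
$$\tfrac12\|\nabla G(\pi')-\nabla G(\pi)\|_w^2\le G(\pi')-G(\pi)-\langle\nabla G(\pi),\pi'-\pi\rangle\le\tfrac12\|\pi'-\pi\|_{1/w}^2.\tag{2.2}$$
Gaussian convolutions of $G$ thus have Laplacian Hessians with diagonal at most $1/w$. Integrating along a segment and passing to a limit, we get
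$$\nabla G(\pi')-\nabla G(\pi)=\Lambda(\pi'-\pi)\quad\text{for some Laplacian }\Lambda.\tag{2.3}$$

**Lemma 2.3.** *Let $\Lambda=\Lambda_1+\Lambda_2$ be a sum of Laplacians and $y\in\mathbf R^V$. The flow with value $|\Lambda_{uv}|(y_v-y_u)^+$ on each arc $(u,v)$ decomposes into simple paths of total amount $\frac12\|\Lambda y\|_1$. The paths containing $v$ have total amount at least $|(\Lambda_iy)_v|$ for $i=1,2$.*

*Proof.* The flow is acyclic, and its net inflow is $\Lambda y$. Moreover $|(\Lambda_iy)_v|$ is at most the larger of the inflow and the outflow at $v$. □

**Lemma 2.4.** *Let $x$ minimize $\bar f[-p]$ and let $y$ minimize $\bar f[-q]$. If $\sigma:\mathbf R\to\mathbf R$ is nondecreasing and 1-Lipschitz, and is applied componentwise, then $\langle\sigma(q-p),y-x\rangle\ge0$.*

*Proof.* Put $a=\sigma(q-p)$ and $b=q-p-a$. Both are nondecreasing functions of $q-p$, so $\langle a,\Lambda b\rangle\ge0$ for every Laplacian $\Lambda$. Smoothing $g$ and integrating twice gives $g(p+a+b)-g(p+b)\ge g(p+a)-g(p)$. The left side is at most $\langle y,a\rangle$, and the right side is at least $\langle x,a\rangle$. □

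### 2.3 M-convex Submodular Flow Problem

Let $(V,A)$ be a directed graph with $m\ge1$ arcs, integer capacity bounds $\underline c,\overline c$, and costs $\gamma\in\mathbf R^A$. Write $\partial\xi$ for the vector of net outflows of a flow $\xi$. The problem is
$$\text{minimize }\ \langle\gamma,\xi\rangle+f(\partial\xi)\quad\text{subject to }\ \underline c\le\xi\le\overline c,\ \ \xi\in\mathbf Z^A.\tag{2.4}$$
Let $f_1=f$, and let $f_2(x)$ be the least arc cost of an integer flow within the capacities with boundary $-x$. This function is M-convex [17, Section 2.2] and is evaluated by a minimum cost flow computation. So (2.4) is a case of
$$\text{minimize }\ f_1(x)+f_2(-x).\tag{2.5}$$

From now on we study (2.5) for arbitrary M-convex $f_1,f_2$. We assume it is feasible. We are given a point of each domain, an integer $C\ge1$ with $\operatorname{dom}f_i\subseteq[-C,C]^V$, and a number $K>0$ bounding the difference of any two finite values of $f_i$. The algorithm uses real arithmetic and can draw Gaussian samples.

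A *state* is a tuple $(x_1,x_2,p_1,p_2)$ with $x_i\in\arg\min f_i[-p_i]$. Its *excess* is $\|x_1+x_2\|_1$ and its *mismatch* is $\|p_1-p_2\|_1$. If the excess is zero, adding the two optimality inequalities shows that $x_1$ has error at most $2C\|p_1-p_2\|_1$ in (2.5).

## 3 Two Augmentation Algorithms

A small excess is removed by the successive shortest path algorithm of [15, Section 3]. That algorithm keeps a flow, a base and a potential with nonnegative reduced lengths. On a feasible instance, each iteration lowers the $\ell_1$ distance between base and boundary using $O(n^2)$ evaluations.

**Lemma 3.1.** *From a state of excess $r$, a state of excess zero with the same $p_1-p_2$ can be found by $O(rn^2)$ evaluations.*

*Proof.* Take two copies of $V$, joined by arcs $(v',v'')$ of cost zero and capacity bounds $\pm(C+r+1)$. Use the boundary cost $f_1[-p_1](y')+f_2[-p_2](y'')$. Start from the flow $x_1$, the base $(x_1,x_2)$ and the zero potential. No capacity bound is reached, so the final potential agrees on $v'$ and $v''$. Add it to both $p_1$ and $p_2$. □

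The second algorithm turns a nearby fractional solution into an integer state. It is an auction with parameters $r\ge1$ and $\alpha>0$.

Let $(x_1^0,x_2^0,p_1,p_2)$ be the input, and put $\tilde f_i=f_i[-p_i]+\alpha\|\cdot-x_i^0\|_1$. The algorithm keeps points $x_i$, heights $h_i\in\mathbf R^V$ and a ceiling $\bar h$. With $e=x_1+x_2$, it maintains
$$x_i\in\arg\min(\tilde f_i+\langle h_i,\cdot\rangle),\quad0\le h_i\le\bar h,\quad\|h_1-h_2\|_\infty\le\alpha,\quad h_i(v)=0\text{ if }e(v)<0.\tag{3.1}$$
A vertex with $e(v)>0$ holds $e(v)$ tokens. A token at $v$ has a *side* $i\in\{1,2\}$, and its height is $h_i(v)$.

**Algorithm: local augmentation**

**S0:** Set $x_i:=x_i^0$, $h_i:=0$ and $\bar h:=\alpha$. Give every token side 1.

**S1:** If $\|e\|_1\le r/2$, go to S3. Otherwise double $\bar h$ and unpark all tokens.

**S2:** For each token in turn, repeat Steps 2-1 to 2-3 until it is absorbed or parked. Then go to S1.

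> **2-1:** Let the token have position $v$ and side $i$, and let $l$ be the exchange lengths of $\tilde f_i+\langle h_i,\cdot\rangle$ at $x_i$. Put $\rho(u)=0$ if $e(u)<0$, and $\rho(u)=\min\{h_{3-i}(u)+\alpha,\bar h\}-h_i(u)$ otherwise. Let $u^*$ attain $\theta=\min_u\{l(v,u)+\rho(u)\}$.
>
> **2-2:** Raise every $h_i(u)$ by $(\theta-l(v,u))^+$. Set $x_i:=x_i-\chi_v+\chi_{u^*}$ and move the token to $u^*$.
>
> **2-3:** If $e(u^*)$ was negative, absorb the token. Otherwise park it if $h_i(u^*)=\bar h$, and switch its side if not.

**S3:** Replace the $\ell_1$ term of $\tilde f_i$ by a linear term $b_i$ using Lemma 2.2. Return $x_i$ with potentials $p_i-h_i-b_i$. □

**Lemma 3.2.** *Suppose there are real vectors $y_1,y_2$, unknown to the algorithm, with $\|y_1+y_2\|_1\le r/8$ and*
$$\sum_{i=1}^2\Bigl(\bar f_i[-p_i](y_i)-f_i[-p_i](x_i^0)+2\alpha\|y_i-x_i^0\|_1\Bigr)\le\alpha D.$$
*Then local augmentation returns a state of excess at most $r/2$ after $O(n^2+nD\log(2+D/r)+n^2D/r)$ evaluations. The mismatch grows by at most $3\alpha n$, and $p_1$ changes by $O(\alpha(1+D/r))$ in each coordinate.*

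*Proof.* Step 2-2 raises $h_i(u)$ by at most $\rho(u)$. By (2.1) it keeps all exchange lengths nonnegative, and it makes $l(v,u^*)$ zero. Thus (3.1) is maintained. Each switch of side lowers the token by exactly $\alpha$.

Consider the end of the stage with $\bar h=2^j\alpha$. Compare $x_i$ with $y_i$ in (3.1), using (M3) and the fact that $x_i^0$ minimizes $f_i[-p_i]$. Replacing $h_2$ by $h_1$ costs at most $\alpha\|x_2-y_2\|_1$, and we get
$$\langle h_1,e\rangle\le\alpha D+\langle h_1,y_1+y_2\rangle\le\alpha D+\bar hr/16.$$
The last step uses $(y_1+y_2)(V)=0$. Every remaining token contributes at least $\bar h-\alpha$ to the left side, so at most $D/(2^j-1)+r/8$ tokens remain. The excess is twice the number of tokens. Hence the algorithm stops with $2^j=O(1+D/r)$.

If any stage is run, then $r/2<r/8+D/2$. So stage $j$ begins with $O(D/2^j)$ tokens.

An exchange increases $\sum_i\tilde f_i(x_i)$ by exactly the height the token loses in it. This sum never falls below its initial value, and heights are nonnegative. Therefore $\alpha$ times the number of switches is at most the total rise of all tokens.

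Within a stage, each token rises at most $\bar h$ while waiting for its turn, and moving tokens rise at most $2n\bar h$ altogether. Summing over stages, the number of moves is $O(\sum_j(D+n2^j))$. Each move takes $O(n)$ evaluations. The bounds on the potentials follow from (3.1) and $\|b_i\|_\infty\le\alpha$. □

## 4 A Double Scaling Algorithm

### 4.1 Algorithm Description

Put
$$S=n^{1/20},\qquad J=S^3,\qquad N=\lceil\log_2(4nC)\rceil,\qquad L=(\kappa_1N)^2,\qquad r_0=N^{\kappa_2}n/S.$$
Here $\kappa_1$, and then $\kappa_2$, are sufficiently large absolute constants. The notation $\tilde O$ hides powers of $N$.

The outer loop halves a mismatch bound $R$, and the inner loop halves an excess bound $r$. The outer loop keeps a reference potential $p^\circ$ with the following property.

**(I)** Some state of excess zero has potentials $q_1,q_2$ with $\|q_i-p^\circ\|_1\le R$.

**Algorithm: double scaling**

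**S0:** Set $p^\circ:=0$ and $R:=nK$. Let $x_i$ be the given point of $\operatorname{dom}f_i$.

**S1:** Starting from $x_i$, minimize $f_i[-p^\circ]+\frac{R}{32nC}\|\cdot\|_2^2$ exactly by Lemma 2.1. Apply Lemma 2.2 to obtain a state with $\|p_i-p^\circ\|_1\le R/8$. Set $r:=2^N$.

**S2:** While $r\ge r_0$, run the phase below and halve $r$.

**S3:** Remove the remaining excess by Lemma 3.1.

**S4:** If $CR\le\varepsilon$, return $x_1$. Otherwise set $p^\circ:=p_1$ and $R:=R/2$, and go to S1. □

A phase receives a state satisfying
$$\|x_1+x_2\|_1\le r,\qquad\|p_1-p_2\|_1\le R/2,\qquad\|p_1-p^\circ\|_\infty\le12R.\tag{4.1}$$
It measures points in units of $r$ and potentials in units of $R/n$. Accordingly, define
$$\varphi_i(z)=\frac n{Rr}\bigl(f_i[-p_i](x_i+rz)-f_i[-p_i](x_i)\bigr)\qquad(z\in r^{-1}\mathbf Z^V),$$
$$d=(x_1+x_2)/r,\qquad\pi^\circ=(n/R)(p^\circ-p_1).$$
Then $\varphi_i\ge0=\varphi_i(0)$, $\|d\|_1\le1$ and $\|\pi^\circ\|_\infty\le12n$. The results of Section 2 carry over to this rescaled lattice. We also use the truncated conjugates
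$$g_i(\pi)=\max\{\langle\pi,z\rangle-\varphi_i(z)\mid\|z\|_\infty\le2\},$$
which are nonnegative, vanish at $0$, and are 2-Lipschitz in $\ell_1$.

The first step of a phase produces a polytope $P$ and a matrix $0\prec Q\preceq I$. Informally, $Q$ marks the directions in which $P$ is still long. We then set
$$w_v=\frac{1+JQ_{vv}}L,\qquad G_i(\pi)=\max_z\{\langle\pi,z\rangle-\bar\varphi_i(z)-\tfrac12\|z\|_w^2\},$$
$$G=G_1+G_2+\langle d,\cdot\rangle,\qquad\Phi=G+\tfrac\lambda2\|\cdot-\pi^\circ\|_2^2.$$
Note that $G_i\ge0=G_i(0)$ and $\nabla G_i(0)=0$. The vector $r\nabla G(\pi)$ equals $y_1+y_2$ for the fractional points $y_i=x_i+r\nabla G_i(\pi)$, so our aim is to make $\|\nabla G\|_1$ small. The remaining parameters are
$$\lambda=\frac1{160n^2},\quad\lambda'=\frac J{n^2},\quad T=\Bigl\lceil\frac{Ln}S\Bigr\rceil,\quad\delta=\frac{nJ}{r^2},\quad\eta_1=\frac n{512J},\quad\eta_2=64T\delta.$$
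Since $r\ge r_0$, we have $\eta_2\le\eta_1$.

**Procedure: phase**

**P1:** Compute $P$ and $Q$ as in Lemma 4.1.

**P2:** Find $\pi'$ with $\|\pi'-\pi^\circ\|_\infty\le4n$ and error at most $\eta_1$ for $\Phi$.

**P3:** Find $\pi''$ with $\|\pi''-\pi^\circ\|_\infty\le11n$ and error at most $\eta_2$ for $\Phi'=\Phi+\frac{\lambda'}2\|\cdot-\pi'\|_2^2$.

**P4:** Find a lattice minimizer $z_i$ of $\varphi_i+\frac12\|\cdot\|_w^2-\langle\pi'',\cdot\rangle$. Replace the quadratic term by a linear term $b_i$ using Lemma 2.2. Run local augmentation with $\alpha=R/(100nN)$ from the points $x_i+rz_i$ and potentials $p_i+(R/n)(\pi''-b_i)$. □

### 4.2 Correctness and Complexity

Lemmas 4.1–4.5 concern one phase and assume (I) and (4.1). We write $\mathbb B$ for the Euclidean unit ball and $Z$ for a standard Gaussian vector.

**Lemma 4.1.** *With $\tilde O(n^3/S)$ evaluations and probability at least $0.9$, one can find a polytope $P\subseteq[-16n,16n]^V$, a point $c\in P$ and a matrix $0\prec Q\preceq I$ with these properties.*

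*(a) $P$ contains every $\pi\in[-16n,16n]^V$ with $g_1(\pi),g_2(\pi)\le50n$.*

*(b) A translate of $(I-Q)P$ lies in the convex hull of $O(n\log n)$ vectors of length at most $n^2/J$.*

*(c) For some $s=\Omega(S^7/N)$, the Gaussian $\zeta$ with mean $0$ and covariance $s^2Q$ satisfies $\mathbb E(g_1+g_2)(c+\zeta)=O(Sn)$.*

*Proof.* **Separation.** Let $\|\pi\|_\infty\le16n$ and $g_i(\pi)>10^4Sn$. We show that $\tilde O(n^2/S)$ evaluations find, with probability at least $1/2$, a point $z$ with $\|z\|_\infty\le2$ and $\langle\pi,z\rangle-\varphi_i(z)>50n$.

Let $\Psi(U,U')$ be the maximum defining $g_i(\pi)$ when $z$ may be negative only on $U$ and positive only on $U'$. In each argument $\Psi$ is monotone, and it is submodular by (M1) and (M4). Since $z(V)=0$, it vanishes on the empty set and is at most $64n$ on singletons.

Consider any set function $\Psi$ with these properties. Its greedy marginal values $a_u$ lie in $[0,64n]$, sum to $\Psi(V)$, and satisfy $\Psi(U)\ge\sum_{u\in U}a_u$. If $U$ contains each element independently with probability $\rho$, Chebyshev's inequality gives
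$$\Pr[\Psi(U)<\rho\Psi(V)/2]\le\frac{256n}{\rho\Psi(V)}.$$
Sample $U$ and then $U'$ with $\rho=S^{-1/2}$. With probability at least $0.9$ we have $\Psi(U,U')\ge2500n$. With probability at least $0.9$ we have $|U\cup U'|\le20\rho n$. Applying Lemma 2.1(a) on the coordinates $U\cup U'$, with error $n$, finds the required $z$.

**Cutting.** Start with $P=[-16n,16n]^V$. Compute an ellipsoid $c+M\mathbb B\subseteq P$, with $M$ positive definite, whose volume is at least $1-\varepsilon_0$ times the largest possible. Here $\varepsilon_0$ is the constant of Lemma A.1, and the computation takes polynomial time [10].

In a *trial*, draw $Z$. If $\|Z\|_2\le10\sqrt n$, run the separation for $i=1,2$ at $\pi=c+MZ/(100\sqrt n)$. If a point $z$ is found, add the inequality $\langle\cdot,z\rangle-\varphi_i(z)\le50n$ to $P$ and recompute the ellipsoid. Stop after $\Theta(\log n)$ consecutive trials without a cut. Property (a) always holds.

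Normalize the largest ellipsoid in $P$ to be $\mathbb B$. By Lemma A.1(b), the tested point has norm below $0.3$, while every ellipsoid in $P$ with at least $1-\varepsilon_0$ times the volume of $\mathbb B$ contains $0.8\,\mathbb B$. So each cut shrinks the largest volume by a factor $1-\varepsilon_0$. In the original coordinates, $P$ always contains $\sqrt n\,\mathbb B$ by (a). Hence there are $O(n\log n)$ cuts, which proves the evaluation bound.

**The matrix $Q$.** For the final ellipsoid, put $Q=M^2(M^2+(n/J)^2I)^{-1}$. Then
$$\|(I-Q)M\|\le n/(2J),\qquad(n/J)^2Q\preceq M^2.$$
By Lemma A.1, a translate of $P$ lies in the convex hull of $O(n\log n)$ points of $\frac{10}9nM\mathbb B$. This gives (b).

Let $\mathcal K$ be the convex set of $Z$ for which both $g_i(c+MZ/(100\sqrt n))$ are at most $10^4Sn$. If its Gaussian measure is below $0.9$, each trial cuts with probability at least $0.04$. By a union bound over the ellipsoids, with probability at least $0.9$ the final $\mathcal K$ has measure at least $0.9$.

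Borell's lemma [3] says that for a symmetric convex set of Gaussian measure $a$, the complement of its $t$-fold dilate has measure at most $a((1-a)/a)^{(t+1)/2}$ for $t\ge1$. Applied to $\mathcal K\cap-\mathcal K$, it gives $\Pr[Z/t\notin\mathcal K]\le2^{-t}$. Since $g_i\le2\|\cdot\|_1$, the exceptional event contributes $O(n)$ to the mean for a suitable $t=O(\log n)$. Thus
$$\mathbb E\,g_i\bigl(c+MZ/(100t\sqrt n)\bigr)=O(Sn).$$
Take $s=(n/J)/(100t\sqrt n)=S^7/(100t)$. The covariance $s^2Q$ is dominated by that of $MZ/(100t\sqrt n)$, so Jensen's inequality gives (c). □

From now on assume that P1 has succeeded. The next lemma is the heart of the analysis. It says that the weights $w_v$, which can be as large as $J/L$, barely perturb the potentials.

**Lemma 4.2.** *Let $\|\pi\|_\infty\le25n$ and $z_i=\nabla G_i(\pi)$. If $\|z_1+z_2\|_1\le3$, then $\|wz_i\|_1\le n/(100N)$.*

*Proof.* By (2.3) and Lemma 2.3, $\|z_i\|_\infty\le3/2$. Define $H_i$ like $G_i$, but with the constraint $\|z\|_\infty\le2$. Then $0\le H_i\le g_i$, $\nabla H_i(0)=0$ and $\nabla H_i(\pi)=z_i$. Put
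$$H=H_1+H_2,\qquad\mu=n^{-2},\qquad e=z_1+z_2+\mu\pi,\qquad\theta=1/(2JS).$$
Note that $\|e\|_1\le28$. Constants in this proof do not depend on $\kappa_1$.

**A curve of minimizers.** For $0\le t\le2\theta$ and $0\le\tau\le1$, let
$$\Omega_t(\tau)=\min_y\Bigl\{\mathbb EH(y+t\zeta)+\frac\mu2\|y\|_2^2-\tau\langle e,y\rangle\Bigr\}.$$
This is concave in $\tau$, with derivative $-\langle e,y\rangle$ at the minimizer $y$. For $t=0$, the minimizers at $\tau=0$ and $\tau=1$ are $0$ and $\pi$. Hence $|\Omega_0|$ and $|\Omega_0'|$ are $O(n)$.

Jensen's inequality gives $\Omega_t\ge\Omega_0$. For an upper bound, try $y=(1-t)y_0+tc$, where $y_0$ is the minimizer for $t=0$. Convexity and Lemma 4.1(c) give $\Omega_t\le(1-t)\Omega_0+O(tSn)$. Therefore
$$0\le\Omega_t-\Omega_0\le O(n/J).\tag{4.2}$$
By concavity, $|\Omega_\theta'|=O(n)$ on the interval $[\tau_0,\tau_1]$, where $\tau_0=1/(3J)$ and $\tau_1=1-\tau_0$.

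Let $y(\tau)$ be the minimizer for $t=\theta$. Let $\bar z_i(\tau)$ and $\Lambda_i(\tau)$ be the gradient and Hessian of $\mathbb EH_i(\cdot+\theta\zeta)$ at $y(\tau)$, and put $\Lambda=\Lambda_1+\Lambda_2$. These Hessians are Laplacians, and $\operatorname{tr}\Lambda\le2nL$. Differentiating the optimality condition gives
$$(\Lambda+\mu I)\dot y=e,\qquad\dot{\bar z}_i=\Lambda_i\dot y.$$
Consequently
$$\|\Lambda\dot y\|_1\le\sqrt n\,\|e\|_2=O(\sqrt n),\qquad\int_{\tau_0}^{\tau_1}\langle\dot y,\Lambda\dot y\rangle\,d\tau\le\Omega_\theta'(\tau_0)-\Omega_\theta'(\tau_1)=O(n).\tag{4.3}$$

Now bound $H(y+2\theta\zeta)$ below by the tangent of $H$ at $y(\tau)+\theta\zeta$, and the quadratic term by its tangent at $y(\tau)$. After taking expectations, the terms linear in $y-y(\tau)$ cancel by optimality. Gaussian integration by parts then gives
$$\Omega_{2\theta}(\tau)-\Omega_\theta(\tau)\ge\mathbb E\langle\nabla H(y(\tau)+\theta\zeta),\theta\zeta\rangle=\theta^2s^2\operatorname{tr}(\Lambda Q).$$
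By (4.2),
$$\operatorname{tr}(\Lambda Q)=O(nJS^2/s^2)=O(nN^2/J^3).\tag{4.4}$$

**The ends of the curve.** Let $k\in\{0,1\}$. Apply the left inequality of (2.2) to $H_i$ at $k\pi$ and $y(\tau_k)+\theta\zeta$, and use $\nabla H(k\pi)+\mu k\pi=ke$. Averaging over $\zeta$ gives
$$\frac12\sum_i\|\bar z_i(\tau_k)-kz_i\|_w^2\le\Omega_\theta(\tau_k)+(\tau_k-k)\langle e,y(\tau_k)\rangle-\Omega_0(k)=O(n/J).$$
Since $\sum_vw_v\le2nJ/L$, the Cauchy–Schwarz inequality yields
$$\|w(\bar z_i(\tau_k)-kz_i)\|_1=O(n/\sqrt L).\tag{4.5}$$

**The middle of the curve.** Let $a_v$ be the columns of $Q^{1/2}$, so that $Q_{vv}=\|a_v\|_2^2$. Take a simple path with $k$ arcs, and let $\varrho$ be the sum of $\|a_u-a_v\|_2$ over its arcs. Cut it greedily into at most $1+\varrho\sqrt J$ segments, in each of which all $a_v$ are within $J^{-1/2}$ of the first.

If a segment $U$ has mean vector $\bar a$, then $|U|\|\bar a\|_2^2\le1$ because $Q\preceq I$. Hence
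$$\sum_{v\in U}Q_{vv}=\sum_{v\in U}\|a_v-\bar a\|_2^2+|U|\|\bar a\|_2^2\le|U|/J+1.$$
So the sum of $Lw_v=1+JQ_{vv}$ along the path is at most $2(k+1)+J+J^{3/2}\varrho$.

Apply this to the paths that Lemma 2.3 provides for $\Lambda$ and $\dot y$. It gives
$$L\|w\dot{\bar z}_i\|_1\le\frac{J+2}2\|\Lambda\dot y\|_1+\sum_{\{u,v\}}|\Lambda_{uv}|\,|\dot y_u-\dot y_v|\,\bigl(2+J^{3/2}\|a_u-a_v\|_2\bigr).$$
By Cauchy–Schwarz, the last sum is at most
$$\sqrt{\langle\dot y,\Lambda\dot y\rangle}\,\Bigl(2\sqrt{nL}+J^{3/2}\sqrt{\operatorname{tr}(\Lambda Q)}\Bigr).$$
Integrating with (4.3) and (4.4), we obtain
$$L\|w(\bar z_i(\tau_1)-\bar z_i(\tau_0))\|_1=O(J\sqrt n+n\sqrt L+nN)=O(n\sqrt L).$$
Together with (4.5), this shows $\|wz_i\|_1=O(n/\sqrt L)=O(n/(\kappa_1N))$. Choose $\kappa_1$ large. □

**Lemma 4.3.** *The minimizer $\hat\pi$ of $\Phi$ satisfies $\|\hat\pi-\pi^\circ\|_\infty\le3n$, and $P$ contains the $\ell_1$ ball of radius $n$ about $\hat\pi$.*

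*Proof.* First let $\hat\pi$ minimize $\Phi$ over $[-16n,16n]^V$. Put $\Delta=\hat\pi-\pi^\circ$, $z_i=\nabla G_i(\hat\pi)$ and $e=d+z_1+z_2$.

If $|\hat\pi_v|<16n$, then $e_v=-\lambda\Delta_v$. If $\hat\pi_v=16n$, then $e_v\le-\lambda\Delta_v<0$. In this case $v$ is a largest coordinate of $\hat\pi$, so $z_i(v)\ge0$ by (2.3), and $|e_v|\le|d_v|$. The lower boundary is symmetric. Thus $e_v\Delta_v<0$ whenever $\Delta_v\ne0$, and $\|e\|_1\le1+28\lambda n^2\le2$. In particular Lemma 4.2 applies.

The point $x_i+rz_i$ minimizes $\bar f_i[-\hat p_i]$, where $\hat p_i=p_i+(R/n)(\hat\pi-wz_i)$. Take $q_i$ from (I), and put $\Delta_i=(n/R)(\hat p_i-q_i)$. By (I), (4.1) and Lemma 4.2,
$$\|\Delta_1-\Delta\|_1+\|\Delta_2-\Delta\|_1\le3n.$$
Define $\sigma$ by $\sigma(0)=0$, with slope $0$ on all intervals between $\Delta_v$ and $\Delta_i(v)$, and slope $1$ elsewhere. Then $\sigma(\Delta_1)=\sigma(\Delta_2)=\sigma(\Delta)$.

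Apply Lemma 2.4, after rescaling, to both functions and add. The state in (I) has excess zero, so $\langle\sigma(\Delta),e\rangle\ge0$. The signs found above force $\sigma(\Delta)=0$. The flat parts of $\sigma$ have total length at most $3n$, so $\|\Delta\|_\infty\le3n$. Hence $\|\hat\pi\|_\infty\le15n$, and $\hat\pi$ is the unconstrained minimizer.

Finally, convexity gives $G_1(\hat\pi)+G_2(\hat\pi)\le\langle\hat\pi,z_1+z_2\rangle\le45n$. Therefore
$$g_i(\hat\pi)\le g_i(\hat\pi-wz_i)+2\|wz_i\|_1\le G_i(\hat\pi)+n\le46n.$$
Lemma 4.1(a) and the Lipschitz bound on $g_i$ finish the proof. □

**Lemma 4.4.** *Steps P2 and P3 can be carried out with $\tilde O(n^3/S)$ evaluations and success probability at least $0.9$. The minimizer $\tilde\pi$ of $\Phi'$ satisfies $\|\tilde\pi-\pi^\circ\|_\infty\le10n$ and $\|\nabla G(\tilde\pi)\|_1\le1/8$.*

*Proof.* We use the level method of Lemma A.2, which needs affine minorants that are accurate within $\delta$.

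By (M3), restricting the maximum in $G_i$ to the lattice loses at most $\sum_vw_v/(8r^2)\le\delta/4$. Lemma 2.1(a), started at $z=0$ with error $O(Ln^3)$, finds the lattice maximum within $\delta/4$. Each lattice point defines an affine minorant of $G_i$. So one oracle call for $\Phi$ or $\Phi'$ takes $\tilde O(n^2)$ evaluations, with failure probability small enough for a union bound.

**Step P2.** Let $\Gamma=\operatorname{diag}((1+JQ_{vv})^{-1/2})$. By (2.2), the gradient of $\Phi$ is $3L$-Lipschitz in the variable $\Gamma\pi$. Start at any point of $P$ within $\ell_\infty$ distance $4n$ of $\pi^\circ$. Its error is $O(Ln^3)$.

Suppose the current error is at most $\eta\ge\eta_1$. Let $X$ be the intersection of $P$, this cube, and the ball of radius $2\sqrt{2\eta/\lambda}$ about the current point. By Lemma 4.3 and strong convexity, $X$ contains a neighborhood of $\hat\pi$.

Write $\Gamma\pi=\Gamma(I-Q)\pi+\Gamma Q\pi$. Lemma 4.1(b) controls the first term. For the second, the Frobenius norm satisfies
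$$\|\Gamma Q\|_F^2\le\sum_v\frac{Q_{vv}}{1+JQ_{vv}}\le\frac nJ.$$
Thus $\Gamma X$ has Gaussian width at most
$$\omega=O\bigl(n^2\sqrt{\log n}/J+\sqrt{\eta/\lambda}\sqrt{n/J}\bigr).$$
It follows that $\omega^2/\eta=O(n^3N/S^3)$, and hence $T^3\ge96L\omega^2/\eta$. Lemma A.2 reduces the error bound to $3\eta/4$ in $\tilde O(n/S)$ calls. After $O(N)$ repetitions we reach $\eta_1$.

**The point $\tilde\pi$.** By (2.3) and the two optimality conditions,
$$(\Lambda+\lambda I)(\tilde\pi-\hat\pi)+\lambda'(\tilde\pi-\pi')=0$$
for a Laplacian $\Lambda$. Looking at the largest and smallest coordinates of $\tilde\pi-\hat\pi$ gives $\|\tilde\pi-\hat\pi\|_\infty\le\|\pi'-\hat\pi\|_\infty\le7n$. This proves the first bound. Also $\frac{\lambda'}2\|\tilde\pi-\pi'\|_2^2\le\eta_1$, so
$$\|\nabla G(\tilde\pi)\|_1\le10\lambda n^2+\sqrt{2n\lambda'\eta_1}=1/8.$$

**Step P3.** Start at $\pi'$, whose error for $\Phi'$ is at most $\eta_1$. At error bound $\eta\ge\eta_2$, let $X$ be the cube of radius $11n$ about $\pi^\circ$, intersected with the ball of radius $2\sqrt{2\eta/\lambda'}$ about the current point. The gradient of $\Phi'$ is $3L$-Lipschitz, and $\omega^2/\eta=O(n/\lambda')=O(n^3/S^3)$. Again $O(N)$ applications of Lemma A.2 suffice. □

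**Lemma 4.5.** *A phase takes $\tilde O(n^3/S)$ evaluations and, with probability at least $1/2$, returns a state such that the excess is at most $r/2$, the mismatch has grown by at most $R/(4N)$, and $\|p_1-p^\circ\|_\infty\le12R$.*

*Proof.* It remains to analyze P4. Lemma 2.1 finds $z_i$ with $\tilde O(n^2)$ evaluations and probability at least $0.99$. Put $\tilde z_i=\nabla G_i(\tilde\pi)$ and $y_i=x_i+r\tilde z_i$. Lemma 4.4 gives $\|y_1+y_2\|_1\le r/8$, and Lemma 4.2 then gives $\|w\tilde z_i\|_1\le n/(100N)$.

Consider $\bar\varphi_i+\frac12\|\cdot\|_w^2-\langle\pi'',\cdot\rangle$. The error of $z_i$ for this function is at most $\delta\le\eta_2$. The error of $\tilde z_i$ equals
$$G_i(\pi'')-G_i(\tilde\pi)-\langle\tilde z_i,\pi''-\tilde\pi\rangle\le\Phi'(\pi'')-\Phi'(\tilde\pi)\le\eta_2.$$
By strong convexity, $\|z_i-\tilde z_i\|_w\le2\sqrt{2\eta_2}$. Since $r^2\eta_2=\tilde O(n^2S^2)$, we obtain
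$$r\|z_i-\tilde z_i\|_1\le D_0:=2r\sqrt{2nL\eta_2}=\tilde O(n^{3/2}S).$$
The powers of $N$ hidden here, and in $D$ below, do not depend on $\kappa_2$.

Lemma 2.2 gives $\|b_i-wz_i\|_\infty\le J/r$. As $r\ge r_0$,
$$\|b_i\|_1\le\frac n{100N}+\frac{2J(D_0+n)}r\le\frac n{50N}.$$
Convexity of the quadratic term gives
$$\bar\varphi_i(\tilde z_i)-\varphi_i(z_i)-\langle\pi''-b_i,\tilde z_i-z_i\rangle\le\eta_2+\langle wz_i-b_i,z_i-\tilde z_i\rangle\le\eta_2+JD_0/r^2.$$
Multiplying by $Rr/n=100Nr\alpha$ returns to the original units. So the hypothesis of Lemma 3.2 holds with
$$D=200N(r\eta_2+JD_0/r)+4D_0=\tilde O(n^{3/2}S).$$

Local augmentation therefore reaches excess $r/2$ with $\tilde O(n^{5/2}S^2)$ evaluations, which is within the bound. The mismatch grows in total by at most
$$(R/n)(\|b_1\|_1+\|b_2\|_1)+3\alpha n\le7R/(100N).$$
Since $D/r\le n$, the new $p_1$ is within $11R+R/50+O(R/N)$ of $p^\circ$ in each coordinate, where the last term is $O(\alpha(1+D/r))$. For large $\kappa_2$ we have $D/r\le n/\kappa_1$, and then that term is at most $R/2$ whenever a stage of local augmentation is run, because in that case $D\ge3r/4$. If no stage is run, $p_1$ changes by at most $\alpha$. In both cases the total is at most $12R$. □

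**Theorem 4.6.** *Let $f_1,f_2$ be M-convex functions satisfying the assumptions of Section 2.3, and let $\varepsilon>0$. Double scaling returns a solution of (2.5) with error at most $\varepsilon$. The expected number of evaluations is*
$$n^{59/20}(\log nC)^{O(1)}\log(2+K/\varepsilon),$$
*and the expected number of other operations is polynomial in $n$, $\log C$ and $\log(2+K/\varepsilon)$. If both functions are integer-valued, $\varepsilon=1/2$ gives an optimal solution.*

*Proof.* To verify (I) initially, take any feasible $x$. Put $q_i(v)=\min_ul_i(u,v)\in[-K,0]$, where $l_1$ and $l_2$ are the exchange lengths of $f_1$ at $x$ and of $f_2$ at $-x$. By (2.1) and (M2), $(x,-x,q_1,q_2)$ is a state.

In S1 the starting points have error $O(CR)$, so this step takes $\tilde O(n^2)$ evaluations. It leaves mismatch at most $R/4$. There are at most $N$ phases, so by Lemma 4.5 the mismatch stays at most $R/2$ and (4.1) holds throughout.

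The outputs of S1 and of a phase can be checked with $O(n^2)$ evaluations by (M2). We stop a run that exceeds its operation bound, and repeat until the check succeeds. This changes the expected cost by a constant factor.

Step S3 takes $O(r_0n^2)=\tilde O(n^3/S)$ evaluations. Its output has excess zero and mismatch at most $R/2$. So it has error at most $CR$, and it establishes (I) for the next value of $R$. The outer loop runs $O(\log(2+nCK/\varepsilon))$ times. The other operations are polynomial by the proofs of Lemmas 4.1 and A.2. □

**Corollary 4.7.** *Consider (2.4) with an arbitrary M-convex $f$ and a given feasible flow. Suppose we are given an integer $C\ge1$ bounding all $|\underline c(a)|$, $|\overline c(a)|$ and $\|x\|_\infty$ on $\operatorname{dom}f$, and a positive number*
$$K\ge\max_{\operatorname{dom}f}f-\min f+2C\|\gamma\|_1.$$
*Then a feasible flow with cost within $\varepsilon$ of the optimum can be found with*
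$$n^{59/20}(\log nmC)^{O(1)}\log(2+K/\varepsilon)$$
*evaluations of $f$ and polynomially many other operations, both in expectation. If $f$ and $\gamma$ are integer-valued, $\varepsilon=1/2$ gives an optimal flow.*

*Proof.* Apply Theorem 4.6 to the reduction in Section 2.3, with $mC$ in place of $C$. One more minimum cost flow computation recovers the flow from its boundary. □

## Appendix

We prove the two convex-geometric lemmas used in Section 4. The first is a consequence of John's theorem [9].

**Lemma A.1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $P$ be a polytope with $k$ facets whose largest inscribed ellipsoid is $\mathbb B$.*

*(a) $P$ lies in the convex hull of at most $k$ vectors of length $n$.*

*(b) If $b+M\mathbb B\subseteq P$, with $M$ positive definite and $\det M\ge1-\varepsilon_0$, then $\|b\|_2\le1/10$ and $\|M-I\|\le1/10$.*

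*Proof.* John's theorem provides facets $\langle u_j,\cdot\rangle\le1$ with $\|u_j\|_2=1$, and weights $\nu_j>0$, such that $\sum\nu_ju_j=0$ and $\sum\nu_ju_ju_j^{\mathsf T}=I$. In particular $\sum\nu_j=n$. Every $y\in P$ equals $-\sum\nu_j(1-\langle u_j,y\rangle)u_j$, and these coefficients are nonnegative with sum $n$. This proves (a).

For (b), put $s_j=1-\langle u_j,b+Mu_j\rangle\ge0$. Then
$$0\le\sum_j\nu_js_j=n-\operatorname{tr}M\le-\log\det M=O(\varepsilon_0).$$
The eigenvalues $\mu$ of $M$ therefore satisfy $\sum(\mu-1-\log\mu)=O(\varepsilon_0)$, so $\|M-I\|_F=O(\sqrt{\varepsilon_0})$. Finally,
$$b=-\sum_j\nu_js_ju_j-\sum_j\nu_j\langle u_j,(M-I)u_j\rangle u_j.$$
Since $\|\sum\nu_ja_ju_j\|_2^2\le\sum\nu_ja_j^2$ for all scalars $a_j$, this has norm at most $O(\varepsilon_0)+\|M-I\|_F$. □

For a compact convex set $X$, let $h_X$ be its support function. Its *Gaussian width* is $\mathbb Eh_X(Z)$, and its *Steiner point* is $\operatorname{st}(X)=\mathbb E[Zh_X(Z)]$. By integration by parts, $\operatorname{st}(X)$ is the mean of the maximizer of $\langle Z,\cdot\rangle$ on $X$, so it lies in $X$. The next lemma is a version of the method of [12, 13] for inexact oracles. The movement estimate in its proof comes from [4].

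**Lemma A.2.** *Let $\Psi$ be convex on $\mathbf R^n$ with $\beta$-Lipschitz gradient. Let $X$ be a compact convex set of Gaussian width at most $\omega$ that contains a minimizer of $\Psi$. Suppose that for each $y\in X$ an oracle returns an affine function $\ell\le\Psi$ with $\ell(y)\ge\Psi(y)-\delta$. Let the positive integer $T$ satisfy $T^3\ge32\beta\omega^2/\eta$ and $\delta\le\eta/(64T)$. From a point $x_0\in X$ of error at most $\eta$, one can find a point of $X$ with error at most $3\eta/4$ in $O(T\log(nT))$ calls.*

*Proof.* Smoothness implies $\|\nabla\ell-\nabla\Psi(y)\|_2^2\le2\beta\delta$. Hence
$$\Psi(x)\le\ell(x)+\beta\|x-y\|_2^2+2\delta\qquad\text{for all }x.\tag{A.1}$$
Let $b$ be the oracle's value at $x_0$, minus $\eta/2$. Suppose first that $\min\Psi\le b-\eta/8$.

Put $X_0=X$ and $\tau=\omega/T$. Always choose $z_t\in X_t$ within $\tau/4$ of $\operatorname{st}(X_t)$. At step $t$, query $y_t=(1-1/T)x_t+z_t/T$ and set $X_{t+1}=X_t\cap\{\ell_t\le b\}$. This set still contains the minimizer.

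If $\|z_{t+1}-z_t\|_2>\tau$, call the step *null* and keep $x_{t+1}=x_t$. Otherwise set $x_{t+1}=(1-1/T)x_t+z_{t+1}/T$. In that case (A.1) gives
$$\Psi(x_{t+1})-b\le(1-1/T)(\Psi(x_t)-b)+\beta\tau^2/T^2+2\delta.$$
After $3T$ steps that are not null,
$$\Psi(x_t)-b\le e^{-3}(\eta/2+\delta)+\beta\omega^2/T^3+2T\delta\le\eta/8.$$
The error is then at most $5\eta/8$.

To count null steps, note that $X$ has diameter at most $3\omega$. So $\Delta=h_{X_t}(Z)-h_{X_{t+1}}(Z)$ lies in $[0,3\omega\|Z\|_2]$. For a unit vector $u$, split the expectation according to whether $|\langle u,Z\rangle|\le a$:
$$\langle u,\operatorname{st}(X_t)-\operatorname{st}(X_{t+1})\rangle\le a\,\mathbb E\Delta+3\omega\sqrt{2(n+2)}\,e^{-a^2/4}.$$
For a suitable $a=O(\sqrt{\log(nT)})$, the last term is at most $\tau/4$. In a null step the Steiner point moves by more than $\tau/2$, so the Gaussian width drops by at least $\tau/(4a)$. Hence there are at most $4aT$ null steps.

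If instead $\min\Psi>b-\eta/8$, then $x_0$ already has error at most $5\eta/8+\delta$. So we run the procedure within the above bounds, abandon it if a step fails, and return the better of $x_0$ and its output according to the oracle. The error is at most $5\eta/8+2\delta\le3\eta/4$. □

In our applications the points $z_t$ can be computed in polynomial time without further evaluations. Each $X_t$ is defined by polynomially many linear inequalities and one convex quadratic inequality. When $\min\Psi\le b-\eta/8$, it contains a ball about the minimizer whose radius is at least $(nC)^{-O(1)}$, by Lemmas 4.3 and 4.4 and smoothness. The ellipsoid method [6] therefore approximates support functions and nearest points.

The random vector $Z(h_{X_t}(Z)-\langle Z,x_0\rangle)+x_0$ has mean $\operatorname{st}(X_t)$ and variance $O(n^2\omega^2)$. Averaging polynomially many samples estimates $\operatorname{st}(X_t)$ within $\tau/10$, with failure probability small enough for a union bound. An approximately nearest point of $X_t$ to this estimate serves as $z_t$.
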